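# Birth-Death Augmented Langevin Dynamics at Fixed Bandwidth: Barrier-Independent Convergence Without a Covariance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birth-death moves can speed up Langevin sampling of rare event energy landscapes, but in practice their rate must be computed from a smoothed density. Pampel, Holbach, Hartung and Valsson introduced a smoothed rate that keeps the target stationary. They proved convergence under a covariance condition on the unknown solution, with a rate involving the log-Sobolev constant of the target. We replace both hypotheses by a local condition on the target, which holds for all potentials with Hessian bounded below once the bandwidth is small. The mean-field dynamics then converges to the exact target from every density of finite $\chi^2$ divergence, at rate $2\tau(1-C\tau\sigma^2/D)$. Here $\tau$ is the birth-death rate factor, $\sigma$ the bandwidth and $D$ the diffusion coefficient. For deep wells of comparable weight and an arbitrary bandwidth, we determine the limiting rate as the barriers grow. Finally, we construct a target with a spurious stationary state, which shows that the covariance condition cannot simply be deleted.

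## I. Introduction

Langevin dynamics samples a density $\pi$ slowly when its modes are separated by high barriers. Lu, Lu and Nolen [1] added a birth-death term driven by $\log(\rho/\pi)$. They obtained a barrier-independent convergence rate for initial data bounded below by a multiple of $\pi$ and of relative entropy at most one. Lu, Slepčev and Wang [2] removed the entropy restriction. The sharp asymptotics of the pure birth-death flow were found in [3], and log-concave targets are studied in [4].

These convergence results concern a rate that cannot be evaluated on particles, so algorithms smooth it with a kernel $K$. The smoothings in [1, 2] move the equilibrium away from $\pi$, and the analysis in [2] recovers $\pi$ on the torus as the bandwidth tends to zero. Other kernel approximations are developed in [5].

Pampel, Holbach, Hartung and Valsson [6] smooth the target as well, which gives

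$$
\partial_t\rho_t=L^*\rho_t-\tau\rho_t\left(\log\frac{K*\rho_t}{K*\pi}-\int\log\frac{K*\rho_t}{K*\pi}\,\rho_t\,dx\right). \tag{1}
$$

Their main result, Theorem 2 of [6], states that $D_{\rm KL}(\rho_t|\pi)$ decays at rate $D\lambda+\tau\lambda'$. It assumes that $\pi$ satisfies a log-Sobolev inequality with constant $\lambda$ and that

$$
\operatorname{Cov}_{\rho_t}\Big(\log\frac{\rho_t}{\pi},\log\frac{K*\rho_t}{K*\pi}\Big)\ge\lambda' D_{\rm KL}(\rho_t|\pi)\quad\text{for all }t>0 .
$$

This condition is supported there by a heuristic and a simulation, which suggest $\lambda'=0$. That value gives only the Langevin rate, which is exponentially small in the barrier height. Their simulations nevertheless equilibrate at a speed independent of the barrier. We know of no earlier proof of such a rate for Eq. (1) with a fixed kernel.

In this work, we prove a barrier-independent rate under hypotheses that can be checked before solving the equation. Section II outlines the argument. Section III contains the main result, Theorem 1. Section IV treats growing barriers at an arbitrary fixed bandwidth (Theorem 2) and gives a counterexample (Theorem 3). Section V discusses what remains open.

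## II. Overview of the argument

The smoothed rate depends on a local average of $u=\rho/\pi$. If $\pi$ has no bottleneck at the scale of the kernel, diffusion controls the difference between $u$ and this average. This is enough to make the $\chi^2$ divergence decrease.

A barrier-independent rate needs more, because the birth-death term barely dissipates $\chi^2$ where $u$ is close to zero. We therefore add a second, nonlocal functional, which measures how empty each kernel window is. It is built from averages of a small power $u^r$. For small $r$, diffusion decreases this functional up to a controlled error, and the birth-death term makes it decay exponentially.

We use the pair $(Y,Y+\xi)$, with $Y\sim\pi$ and $\xi$ Gaussian, that underlies the proximal sampler [7]. The standard facts on functional inequalities that we need can be found in [8].

## III. Theory

### A. The smoothed equation

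Let $\pi=e^{-V}$ be a smooth positive probability density on $\mathbb R^d$ with finite moments of all orders. Let $L=D(\Delta-\nabla V\cdot\nabla)$, and let $K$ be the centered Gaussian density with covariance $\Sigma$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $\mathcal E(f)=\int|\nabla f|^2d\pi$. Set

$$
\nu=K*\pi,\qquad k_z(y)=\frac{K(z-y)}{\nu(z)},\qquad \pi_z=k_z\pi,\qquad Pf(z)=\int f\,d\pi_z .
$$

Then $\int Pf\,d\nu=\int f\,d\pi$. With $u=\rho/\pi$, Eq. (1) becomes

$$
\partial_tu=Lu-\tau(g-\bar g)u,\qquad g=\log Pu,\qquad \bar g=\int gu\,d\pi. \tag{2}
$$

Recall that $\chi^2(\rho|\pi)=\|u-1\|^2\ge D_{\rm KL}(\rho|\pi)$.

A *solution* is a family of probability densities that satisfies (2) in distributions and for which, for every $T$,

$$
u\in C([0,T];L^1(\pi))\cap L^\infty(0,T;L^2(\pi))\cap L^2(0,T;H^1(\pi)).
$$

A bound on $\|u\|$ forces $\rho$ to have mass at least $1/2$ in a fixed ball. Hence, on bounded time intervals,

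$$
ce^{-C|x|^2}\le K*\rho,\ K*\pi\le K(0),\qquad |g|\le C(1+|x|^2). \tag{3}
$$

By interior parabolic theory, $u$ is continuous in time with values in $L^2_{\rm loc}$, and it is positive and classical for $t>0$.

If we multiply $u$ by $c(t)$, where $(\log c)'=-\tau(\log c+\bar g)$ and $c(0)=1$, we obtain a solution of the unnormalized equation

$$
\partial_tu=Lu-\tau u\log Pu. \tag{4}
$$

Our hypothesis is that, for some $b\ge1$ and $\sigma>0$,

$$
\sigma^2I\le\Sigma\le b\sigma^2I,\qquad \operatorname{Ent}_{\pi_z}(f^2)\le2b\sigma^2\int|\nabla f|^2d\pi_z\quad\text{for all }z,f. \tag{H}
$$

By the Bakry–Émery criterion, **(H) holds with $b=2$ whenever $\Sigma=\sigma^2I$ and $\nabla^2V\ge-\frac1{2\sigma^2}I$.** This places no restriction on the number, depth or separation of the wells.

### B. Theoretical results

Put $r=1/(4b+2)$ and $n=12/r$. Let $\lambda_1\ge0$ be the best constant in $\lambda_1\operatorname{Var}_\pi f\le\mathcal E(f)$.

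**Theorem 1.** *Assume (H). There is a constant $C_*$, depending only on $d$ and $b$, with the following property. Suppose that*

$$
\vartheta:=C_*\tau\sigma^2/D<1\qquad\text{and}\qquad X_0:=\chi^2(\rho_0|\pi)<\infty .
$$

*Then Eq. (1) has a global solution starting from $\rho_0$, and every such solution satisfies, for all $t\ge0$,*

$$
\chi^2(\rho_t|\pi)\le X_0\,e^{-2(1-\vartheta)D\lambda_1t}, \tag{5}
$$

$$
\chi^2(\rho_t|\pi)\le C_*(1+X_0)(X_0+M_0^n)\,e^{-2(1-\vartheta)\tau t}. \tag{6}
$$

*Here $M_0$ is the $L^n(\nu)$ norm of $\log_+(1/P(u_0^r))$. It is always finite: if $\rho_0(\{|x|\le R\})\ge1/2$ and $\int|x|^{2n}d\pi\le R^{2n}$, then*

$$
M_0\le C_*\big(1+\log(1+X_0)+R^2/\sigma^2\big). \tag{7}
$$

**Proof.** In Steps 1–6, $C$ depends only on $d$ and $b$. Step 7 justifies the differentiations and proves existence.

*Step 1: Consequences of (H).* Each $\pi_z$ satisfies $\operatorname{Var}_{\pi_z}f\le b\sigma^2P|\nabla f|^2(z)$. In particular its covariance matrix is at most $b\sigma^2I$.

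For $f>0$, set $\tilde\pi_z=f\pi_z/Pf(z)$ and $I_f=P(|\nabla f|^2/f)/Pf$. Then

$$
D_{\rm KL}(\tilde\pi_z|\pi_z)\le\tfrac b2\sigma^2I_f(z),\qquad|\nabla\log Pf|\le b\sqrt{I_f}. \tag{8}
$$

The first inequality is (H). For the second, $\nabla\log Pf(z)$ is $\Sigma^{-1}$ times the difference of the means of $\tilde\pi_z$ and $\pi_z$. That difference is at most $(2b\sigma^2D_{\rm KL}(\tilde\pi_z|\pi_z))^{1/2}$, by the transport inequality that (H) implies [9].

Next, $\nabla_z^2\log k_z(y)=-\Sigma^{-1}\operatorname{Cov}(\pi_z)\Sigma^{-1}\ge-b\sigma^{-2}I$. Therefore

$$
k_x\le e^{b|\xi|^2/2\sigma^2}\sqrt{k_{x+\xi}k_{x-\xi}}.
$$

By Cauchy–Schwarz, for $f_1,f_2\ge0$,

$$
P\sqrt{f_1f_2}\,(x)\le e^{b|\xi|^2/2\sigma^2}\sqrt{Pf_1(x+\xi)\,Pf_2(x-\xi)}. \tag{9}
$$

Let $Y\sim\pi$ and $\xi\sim K$ be independent, and let $Z=Y+\xi$. Then $Z\sim\nu$, and $Y$ has conditional law $\pi_Z$. If $Y'$ is a further sample from $\pi_Z$, then

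$$
\mathbb E(f(Y)-f(Y'))^2\le2b\sigma^2\mathcal E(f).
$$

Averaging the logarithm of the bound on $k_x$ over $\xi$ and using Jensen's inequality gives $k_x\le C\,\mathbb Ek_{x+\xi}$. Hence

$$
\|Pf\|\le C\|f\|,\qquad\|f-Pf\|^2\le C\,\mathbb E(f(Y)-f(Y'))^2\le C\sigma^2\mathcal E(f). \tag{10}
$$

*Step 2: The error made by smoothing.* Define

$$
G(u,v)=(u-v)^2+u^2\log_+\frac u{ev}.
$$

We claim that every nonzero $u\ge0$ in $H^1(\pi)$ satisfies

$$
\int G(u,Pu)\,d\pi\le C\sigma^2\mathcal E(u). \tag{11}
$$

Fix $z$, and put $v=Pu(z)$ and $s^2=Pu^2(z)$. Jensen's inequality for the measure $u^2\pi_z/s^2$ gives $s^2\log(s/v)\le\frac12\operatorname{Ent}_{\pi_z}(u^2)$. So $\int u^2\log(u/v)\,d\pi_z\le\operatorname{Ent}_{\pi_z}(u^2)$. We also have

$$
u^2\log_+\frac u{ev}\le u^2\log\frac uv-u(u-v),\qquad\int u(u-v)\,d\pi_z\ge0 .
$$

Applying (H) and integrating over $z$ yields

$$
\mathbb E\,G(u(Y),Pu(Z))\le3b\sigma^2\mathcal E(u). \tag{12}
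$$

It remains to replace $Z$ by $Y$. Write $h=\log u$ and $g=\log Pu$. Eq. (9) at the point $y+\xi/2$, with increment $\xi/2$, gives

$$
h(y)-g(y)\le2|h(y)-g(y+\xi/2)|+|h(y)-g(y+\xi)|+\frac{b|\xi|^2}{4\sigma^2}.
$$

The density of $\xi/2$ is at most $2^dK$, and $u^2|\log(u/v)|\le u^2+G(u,v)$. Averaging over $\xi$, we find

$$
u(y)^2(h-g)(y)\le Cu(y)^2+C\,\mathbb E\,G(u(y),Pu(y+\xi)).
$$

Integrate over the set $\{u>ePu\}$, on which $u^2\le4(u-Pu)^2$. Eqs. (10) and (12) now give (11).

*Step 3: Proof of (5).* We use $u\log u\ge u-1$ and $\log(u/v)\le2|u-v|/u+\log_+(u/ev)$. For $u\ge1$ these give

$$
u(u-1)\log v\ge(u-1)^2-2(u-1)|u-v|-u^2\log_+\frac u{ev}. \tag{13}
$$

For $u\le1$, the left side is at least $-(1-u)(v-1)_+\ge-(u-v)^2$. Thus $u(u-1)\log v\ge-G(u,v)$ in all cases.

Let $u$ solve (2), and put $c=\|u\|^2$ and $\hat u=u/c$. Since $\int u(u-c)\,d\pi=0$,

$$
\frac12\frac d{dt}\|u\|^2=-D\mathcal E(u)-\tau c^2\int\hat u(\hat u-1)\log P\hat u\,d\pi\le-(D-C\tau\sigma^2)\mathcal E(u).
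$$

This proves (5). In particular, $\chi^2(\rho_t|\pi)\le X_0$.

*Step 4: A local functional.* In Steps 4–6, $u$ solves (4) and $g=\log Pu$. Let $S\ge1$, to be chosen later, and put $\eta=e^{-S}$. Define

$$
\Phi(u)=\begin{cases}(u-1)^2,&u\ge1,\\ \log^2u,&\eta\le u\le1,\\ S^2+\frac{2S}r\big(1-(u/\eta)^r\big),&0\le u\le\eta.\end{cases}
$$

This function is $C^1$ on $(0,\infty)$. It satisfies $\Phi''\ge\max(1,u^{r-2})$ and $(u-1)^2\le\Phi\le C_S(u-1)^2$. For $0<\varepsilon\le1$,

$$
u\Phi'(u)\log v\ge2(1-\varepsilon)\Phi(u)-2\Phi(0)\mathbf 1_{u<\eta}-C_S\varepsilon^{-1}G(u,v).
$$

We check this in each range, using Young's inequality in the first two.

- For $u\ge1$, it follows from (13).
- For $\eta\le u\le1$, the left side is at least $2\Phi-2\sqrt\Phi\,|u-v|/\eta$.
- For $u<\eta$, the left side is at least $-2S(v-1)_+\ge-4S(u-v)^2$, and $\Phi(u)\le\Phi(0)$.

Put $\mathcal A=\int\Phi(u)\,d\pi$ and $\mathcal D=\int\Phi''(u)|\nabla u|^2d\pi$. By (11),

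$$
\dot{\mathcal A}\le-D\mathcal D-2(1-\varepsilon)\tau\mathcal A+2\tau\Phi(0)\,\pi(u<\eta)+C_S\varepsilon^{-1}\tau\sigma^2\mathcal E(u). \tag{14}
$$

*Step 5: A nonlocal functional.* Set

$$
\varphi=u^r,\qquad\ell=-\log P\varphi,\qquad F(\ell)=(\ell-8b^2d)_+^n,\qquad\mathcal N=\int F(\ell)\,d\nu .
$$

Below, $F'$ and $F''$ are evaluated at $\ell(z)$. Define

$$
\mathcal J=\int F'I_\varphi\,d\nu,\qquad\mathcal I=\int e^{-\ell}I_\varphi\,d\nu=\int\frac{|\nabla\varphi|^2}\varphi\,d\pi .
$$

Both $\mathcal I$ and $\mathcal E(u)$ are at most $\mathcal D$. Wherever $F'>0$,

$$
F'+F''\le\frac{(F'+F'')^2}{F'}\le4F'+Ce^{-\ell}. \tag{15}
$$

Indeed, $F''\le F'$ once $\ell-8b^2d\ge n-1$, and the quotient is bounded on the remaining interval.

The equation for $\varphi$ is

$$
\partial_t\varphi=L\varphi+D\,\frac{1-r}r\,\frac{|\nabla\varphi|^2}\varphi-r\tau g\varphi .
$$

Put $w=F'e^\ell$, and let $\tilde\pi_z$ be as in Step 1 with $f=\varphi$. Introduce the measure

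$$
\Pi(dz,dy)=F'\,\nu(dz)\,\tilde\pi_z(dy)=w(z)K(z-y)\varphi(y)\,\pi(dy)\,dz .
$$

Since $\dot{\mathcal N}=-\int(K*w)\,\partial_t\varphi\,d\pi$, integration by parts gives

$$
\dot{\mathcal N}=D\int\nabla w\cdot P\nabla\varphi\,d\nu-D(4b+1)\mathcal J+r\tau\int g(y)\,d\Pi .
$$

We have $\nabla w=(F'+F'')e^\ell\nabla\ell$ and $|P\nabla\varphi|\le e^{-\ell}\sqrt{I_\varphi}$. By (8) and (15), the first term is at most $D(4b\mathcal J+C\mathcal I)$. Hence

$$
\dot{\mathcal N}\le-D\mathcal J+CD\mathcal I+r\tau\int g(y)\,d\Pi. \tag{16}
$$

To estimate the last term, apply (9) with $f_1=u^r$ and $f_2=u^{2-r}$:

$$
g(y)\le-\frac12\ell(z)+\frac12\log Pu^{2-r}(2y-z)+\frac{b|z-y|^2}{2\sigma^2}. \tag{17}
$$

Consider first $\mathcal Q=\sigma^{-2}\int|z-y|^2d\Pi$. Gaussian integration by parts in $z$, followed by Cauchy–Schwarz, (8) and (15), gives

$$
\frac{\mathcal Q}b\le d\int F'd\nu+\int(z-y)\cdot\nabla\log w\,d\Pi\le d\int F'd\nu+C\sigma\sqrt{\mathcal Q(\mathcal J+\mathcal I)} .
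$$

Since $\ell\ge8b^2d$ wherever $F'>0$, it follows that

$$
\frac b2\mathcal Q\le\frac18\int F'\ell\,d\nu+C\sigma^2(\mathcal J+\mathcal I).
$$

For the middle term of (17), the variational formula for relative entropy and (8) give

$$
\int\log Pu^{2-r}(2y-z)\,\tilde\pi_z(dy)\le\frac b2\sigma^2I_\varphi(z)+\log\Omega(z),
$$

where $\Omega(z)=\int Pu^{2-r}(2y-z)\,\pi_z(dy)$. Let $Y''$ have law $\pi_{Y-\xi}$ given $(Y,\xi)$. Then $\Omega(z)=\mathbb E[u(Y'')^{2-r}\mid Z=z]$, and $(Y,Y'')$ has the same law as $(Y,Y')$.

Where $F'>0$, we have $\pi_z(u\ge1)\le e^{-\ell}\le1/2$. This implies $Pu(z)\le1+(2\operatorname{Var}_{\pi_z}u)^{1/2}$, and so $Pu^2(z)\le2+5\operatorname{Var}_{\pi_z}u$. Consequently $\Omega\le5+\Gamma$, where

$$
\Gamma(z)=10\operatorname{Var}_{\pi_z}u+2\,\mathbb E[(u(Y'')-u(Y))^2\mid Z=z],\qquad\int\Gamma\,d\nu\le14b\sigma^2\mathcal E(u).
$$

Because $e^{\ell/4}\ge5$ there, we get $\log\Omega\le\ell/4+e^{-\ell/4}\Gamma$. Moreover, $F'e^{-\ell/4}\le C$.

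Collecting the three terms of (17),

$$
\int g(y)\,d\Pi\le-\frac14\int F'\ell\,d\nu+C\sigma^2\big(\mathcal J+\mathcal I+\mathcal E(u)\big).
$$

Now $F'\ell\ge nF$ and $rn=12$. Take $C_*$ large enough that $C\tau\sigma^2\le D/2$. Then (16) yields

$$
\dot{\mathcal N}\le-3\tau\mathcal N+C_1D\mathcal D, \tag{18}
$$

where $C_1=C_1(d,b)$ does not depend on $S$.

*Step 6: Proof of (6) and (7).* Let $\delta=1/(2C_1)$. Since $\Phi(0)=S^2+2S/r$ and $n>2$, we can fix $S=S(d,b)$ such that

$$
2\Phi(0)\le\delta F(r(S-1)).
$$

If $Pu(z)\le2\eta$, then $\ell(z)\ge r(S-1)$ by Jensen's inequality. Therefore

$$
\pi(u<\eta)\le\nu(Pu\le2\eta)+\eta^{-2}\,\mathbb E(u(Y)-Pu(Z))^2\le\frac{\mathcal N}{F(r(S-1))}+C\sigma^2\mathcal E(u).
$$

Adding (14) and $\delta$ times (18), we obtain

$$
\frac d{dt}(\mathcal A+\delta\mathcal N)\le-\Big(\frac D2-\frac{C\tau\sigma^2}\varepsilon\Big)\mathcal D-2(1-\varepsilon)\tau(\mathcal A+\delta\mathcal N).
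$$

Choose $\varepsilon=\vartheta$ and $C_*\ge2C$, so that the first term is nonpositive. Initially, $\mathcal A+\delta\mathcal N\le C(X_0+M_0^n)$. At time $t$,

$$
\mathcal A\ge\min_c\Big\|c\,\frac{\rho_t}\pi-1\Big\|^2=\frac{\chi^2(\rho_t|\pi)}{1+\chi^2(\rho_t|\pi)}\ge\frac{\chi^2(\rho_t|\pi)}{1+X_0}.
$$

This proves (6).

For (7), Cauchy–Schwarz gives $\frac14\le(1+X_0)\int_{|y|\le R}u_0^r\,d\pi$. Since $\nu\le K(0)$,

$$
-\log P(u_0^r)(z)\le\frac{(|z|+R)^2}{2\sigma^2}+\log\big(4(1+X_0)\big).
$$

Taking the $L^n(\nu)$ norm of the right side proves (7).

*Step 7: Cutoffs and existence.* Let $\zeta_j=\zeta(\cdot/j)$, where $0\le\zeta\le1$ is smooth, compactly supported and equal to one near the origin. The differential inequalities above are meant in time-integrated form. We obtain them by inserting $\zeta_j^2$ into $\|u\|^2$, $\mathcal A$ and $\mathcal N$, and letting $j\to\infty$.

For $\|u\|^2$ and $\mathcal A$, the terms containing $\nabla\zeta_j$ cost an arbitrarily small fraction of the dissipation plus $O(j^{-2})(1+\|u\|^2)$. Here we use $(\Phi')^2\le C(1+u^2)\Phi''$. By (11), the reaction terms are bounded above by functions integrable in space and time, so Fatou's lemma applies. In particular, $\int_0^T\mathcal D\,dt<\infty$.

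Together with (3), this allows us to test the equation for $\varphi$ against $K(z-\cdot)$. Thus $P\varphi(z)$ is absolutely continuous in time. In Step 5 we replace $w$ by $\zeta_j^2w$. All integrals involving $F$ or its derivatives then carry the factor $\zeta_j^2$ and are finite. The new terms contribute at most $\frac D4\mathcal J+O(j^{-2})\int F'd\nu$. The first part is absorbed by the unused term $-\frac D2\mathcal J$. The last integral is bounded on bounded time intervals, by the argument for (7).

For existence, consider

$$
\partial_tu=Lu-\tau\Big(\zeta_jg-\int\zeta_jgu\,d\pi\Big)u,\qquad g=\log P|u|. \tag{19}
$$

The nonlinearity is Lipschitz in $L^2(\pi)$ near every bounded set of probability densities, and the equation preserves positivity and mass. So a solution exists as long as $\|u\|$ stays bounded. We have

$$
u^2g_-\le G(u,Pu)+u^2+1,\qquad\int ug_+\,d\pi\le\log(1+C\|u\|^2),
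$$

the second by Jensen's inequality and (10). Hence $y=\|u\|^2\ge1$ satisfies

$$
\dot y+D\mathcal E(u)\le C\tau y\log(1+Cy).
$$

This gives bounds in $L^\infty L^2\cap L^2H^1$ on bounded time intervals, uniformly in $j$. By the Aubin–Lions lemma on balls and the domination in (3), a subsequence converges to a solution of (2). $\square$

A log-Sobolev inequality with constant $\lambda$, normalized as in [6], implies finite moments and $\lambda_1\ge\lambda/2$. So (5) recovers the rate $D\lambda$, up to the factor $1-\vartheta$, without the covariance condition. The bound (6) needs neither a spectral gap nor a lower bound on $\rho_0/\pi$.

For example, $V(x)=(x^2-A^2)^2/(4A^2)+\text{const}$ has $V''\ge-1$ and barrier $A^2/4$. One sufficiently small bandwidth therefore works for every $A$. Starting from $\pi$ restricted to one well, Eqs. (6) and (7) give equilibration in time $O(\tau^{-1}\log A)$ for large $A$.

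The leading rate $2\tau$ is optimal under (H). For $\pi=N(0,s^2)$ and $\Sigma=\sigma^2$, the density $N(m_t,s^2)$ solves (1) when

$$
\dot m=-\Big(\frac D{s^2}+\frac{\tau s^2}{s^2+\sigma^2}\Big)m .
$$

Its $\chi^2$ divergence decays at twice this rate, which tends to $2\tau$ as $s\to\infty$.

## IV. Applications

### A. Growing barriers at an arbitrary fixed bandwidth

The experiments on barrier height in [6] keep the kernel fixed and make the wells deeper and narrower. The constant $b$ in (H) is then unbounded, so this regime needs a separate argument.

Let $\pi=\pi_a\propto e^{-aW-B_a}$, under the following assumptions.

- $W$ is a smooth Morse function whose local minima $x_1,\dots,x_J$, with $J\ge2$, all have value zero.
- Outside a compact set, $x\cdot\nabla W\ge c|x|^2$ for some $c>0$, and $|\nabla^2W|\le C|\nabla W|^2$.
- The smooth functions $B_a$ have uniformly bounded gradients and converge locally uniformly to $B$.

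Define the limiting weights $p_i\propto e^{-B(x_i)}\det\nabla^2W(x_i)^{-1/2}$, with $\sum p_i=1$, and the positive definite matrix $\mathsf K_{ij}=K(x_i-x_j)$. Let $\mu$ be the smallest eigenvalue of the stochastic matrix $\mathsf K_{ij}p_j/(\mathsf Kp)_i$. This matrix is similar to a positive definite one, so $0<\mu\le1$.

Fix a smooth partition of unity $\psi_1,\dots,\psi_J$ with bounded gradients and $\psi_i=1$ near $x_i$.

**Theorem 2.** *Let $D$, $\tau$ and $\Sigma$ be arbitrary, and let $0<\mu'<\mu$ and $M\ge1$. There are $a_0$ and $C$ such that the following holds for all $a\ge a_0$. If $\|u_0\|\le M$ and $\int\psi_i\rho_0\,dx\ge1/M$ for every $i$, then Eq. (1) has a global solution, and every solution satisfies*

$$
\chi^2(\rho_t|\pi_a)\le Ce^{-2\mu'\tau t}\chi^2(\rho_0|\pi_a). \tag{20}
$$

*For large $M$, this statement is false if $\mu'>\mu$.*

**Proof.** We may assume that $1/M\le\frac12\min p_i$. Constants are independent of $a$, and $o(1)$ refers to $a\to\infty$, uniformly over the solutions considered.

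*Step 1: A coercivity estimate.* By Laplace's method, $\int f\,d\pi_a\to\sum p_if(x_i)$ for continuous $f$ with $|f|\le Ce^{C|x|^2}$. In particular, $\mathcal E(\psi_i)\to0$, and the Gram matrix of the $\psi_i$ tends to $\operatorname{diag}(p)$.

We use a classical result on the Witten Laplacian [10], in the form stated in Section 2 of [11]. Under our assumptions on $W$, there is $\epsilon_0>0$ such that, for large $a$, the spectrum of $-\Delta+a\nabla W\cdot\nabla$ on $L^2(e^{-aW})$ in $[0,\epsilon_0a]$ consists of exactly $J$ eigenvalues.

The substitution $f\mapsto fe^{-B_a/2}$ then shows that the $(J+1)$-st min-max value of $\mathcal E$ is at least $\epsilon_0a/2-C$. If $f$ is orthogonal to all $\psi_i$, the min-max principle on the span of $f,\psi_1,\dots,\psi_J$ gives $\|f\|^2\le o(1)\mathcal E(f)$. Also, the identity

$$
\int(x\cdot\nabla V)f^2d\pi=d\|f\|^2+2\int f\,x\cdot\nabla f\,d\pi
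$$

gives $\int|x|^2f^2d\pi\le C\|f\|^2+o(1)\mathcal E(f)$. Decomposing a general $f$ orthogonally along the span of the $\psi_i$, we obtain

$$
\int(1+|x|^2)f^2d\pi\le o(1)\mathcal E(f)+C_0\sum_i\Big(\int\psi_if\,d\pi\Big)^2. \tag{21}
$$

*Step 2: A priori bounds.* By (3) and (21), the reaction term lies in $L^2(0,T;H^1(\pi)^*)$. Thus $u$ is continuous in $L^2(\pi)$ and satisfies the energy identity.

Put $M_1^2=M^2+C_0+1$. While $\|u\|\le2M_1$, the bounds (3) hold uniformly in $a$. For $f=u$, the sum in (21) is at most one. Hence, for large $a$,

$$
\frac12\frac d{dt}\|u\|^2\le-\frac D2\mathcal E(u)+C.
$$

If $\|u\|\ge M_1$, then (21) forces $1\le o(1)\mathcal E(u)$, so the right side is negative. Therefore $\|u_t\|\le M_1$ for all $t$. The same estimates apply to (19), and existence follows as before.

Let $s=\|u-1\|$. Since $K$ and $\nabla K$ are bounded, (3) implies

$$
|g|+|\nabla g|\le Cs\,e^{C|x|^2},\qquad|\bar g|\le Cs .
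$$

Split the reaction term as $(g-\bar g)(u-1)+(g-\bar g)$. We use (3) and (21) for the first part and the last display for the second. This gives

$$
\frac d{dt}s^2+D\mathcal E(u)\le Cs^2. \tag{22}
$$

*Step 3: Reduction to the weights of the wells.* Set

$$
q_i=p_i+\int\psi_i(u-1)\,d\pi,\qquad\gamma_i(q)=\log\frac{(\mathsf Kq)_i}{(\mathsf Kp)_i}.
$$

Then $\sum q_i=1$, $|q-p|\le Cs$, and $q_i=\int\psi_i\rho\,dx+o(1)$. Since $\|K(x_i-\cdot)-\sum_j\mathsf K_{ij}\psi_j\|\to0$, we have

$$
K*(\rho-\pi)(x_i)=(\mathsf K(q-p))_i+o(1)s .
$$

Thus $g(x_i)=\gamma_i(q)+o(1)s$. The bound on $\nabla g$ then gives $\|\psi_i(g-\gamma_i(q))\|=o(1)s$. Testing (2) against $\psi_i$, we find

$$
\dot q_i=-\tau q_i\Big(\gamma_i(q)-\sum_jq_j\gamma_j(q)\Big)+o(1)\big(s+\sqrt{\mathcal E(u)}\big). \tag{23}
$$

Let $\hat q$ solve (23) without the error term, with $\hat q(0)=q(0)$. The vector field is smooth near the closed simplex. By (22) and Gronwall's lemma,

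$$
\sup_{t\le T}|q(t)-\hat q(t)|\le o(1)\,C_Ts_0. \tag{24}
$$

*Step 4: The reduced equation.* The curve $\hat q$ is the normalization of a positive solution of $\dot y_i=-\tau y_i\gamma_i(y)$. We use the quadratic Lyapunov function familiar from competition models [12]:

$$
\frac d{dt}\,\frac12(y-p)\cdot\mathsf K(y-p)=-\tau\sum_iy_i(\mathsf K(y-p))_i\,\gamma_i(y)\le0 .
$$

So $y$ is bounded. It also stays away from the origin, near which every $\gamma_i$ is negative.

By LaSalle's principle, its limit set is a connected subset of

$$
\{y:\ y_i(\mathsf K(y-p))_i=0\text{ for all }i\}.
$$

This set is finite, because the principal submatrices of $\mathsf K$ are invertible. Hence $y$ converges to some $y^*$. If $y^*\ne p$, then

$$
0<(y^*-p)\cdot\mathsf K(y^*-p)=-\sum_ip_i(\mathsf K(y^*-p))_i .
$$

Some $\gamma_i(y^*)$ is then negative, and $y_i$ grows exponentially, which is impossible. Thus $y\to p$.

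The linearization at $p$ is $-\tau\operatorname{diag}(p_i/(\mathsf Kp)_i)\mathsf K$, whose largest eigenvalue is $-\tau\mu$. Fix $\mu''\in(\mu',\mu)$. Local stability and compactness give

$$
|\hat q(t)-p|\le Ce^{-\mu''\tau t}|\hat q(0)-p|, \tag{25}
$$

uniformly over initial weights with all $\hat q_i(0)\ge1/(2M)$.

*Step 5: Conclusion.* By (22), there is $t\in[T-1,T]$ with $\mathcal E(u_t)\le C_Ts_0^2$. Apply (21) to $u_t-1$ and use (24) and (25). Then use (22) on $[t,T]$. The result is

$$
s_T\le\big(Ce^{-\mu''\tau T}+o(1)C_T\big)s_0,
$$

with $C$ independent of $T$. Choosing first $T$ and then $a_0$ large, we obtain $s_T\le e^{-\mu'\tau T}s_0$ and $\int\psi_i\rho_T\,dx\ge p_i/2$. So $u_T$ again satisfies the hypotheses. Iteration and (22) prove (20).

Finally, suppose that (20) holds for some $\mu'>\mu$. Take $u_0=\sum_iq_i^0\psi_i/\int\psi_i\,d\pi_a$, with $q^0$ in the simplex near $p$, and let $a\to\infty$ in (24). This gives (25) near $p$, with $\mu'$ in place of $\mu''$. Normalization removes only the simple eigenvalue $-\tau$, whose eigenvector is $p$. The linearization on the simplex therefore still has the eigenvalue $-\tau\mu$, a contradiction. $\square$

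The double wells in [6] correspond to $W=(x^2-2)^2$ with linear $B_a$. Writing $\omega=e^{-4/\sigma^2}$, we get

$$
\mu=\frac{p_1p_2(1-\omega^2)}{(p_1+\omega p_2)(p_2+\omega p_1)}.
$$

For the values $\sigma=0.5$ and $p_1\approx0.63$ used there, $1-\mu<10^{-6}$. Theorem 2 thus proves, for the overdamped mean-field equation, the barrier independence seen in those underdamped particle simulations.

### B. A two-dimensional landscape with a spurious equilibrium

The next result shows that a global log-Sobolev inequality cannot replace our local hypothesis. The target consists of two parallel valleys that the kernel does not resolve.

**Theorem 3.** *Let $d=2$, $\Sigma=I$ and $\tau=1$. For every sufficiently large $D$, there is a finite Gaussian mixture $\pi$, with a common covariance matrix, for which Eq. (1) has a stationary solution at total variation distance at least $1/3$ from $\pi$.*

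**Proof.** *Step 1: The target.* Let $K_1(x)=e^{-x^2/2}$. For probability measures $\alpha_\pm$ on $\mathbb R$, put

$$
\Theta=\int\log\frac{2K_1*\alpha_+}{K_1*(\alpha_++\alpha_-)}\,d(\alpha_--\alpha_+).
$$

Take $\alpha_+=(1-4\epsilon)\delta_0+4\epsilon\delta_2$ and $\alpha_-=(1-\epsilon)\delta_0+\epsilon\delta_3$. With $\beta=4\delta_2-\delta_3-3\delta_0$, we have

$$
\Theta=-\frac{\epsilon^2}2\int\frac{K_1*\beta}{K_1}\,d\beta+O(\epsilon^3).
$$

The integral equals

$$
16e^2-4e^{3/2}-4e^4+e^{9/2}-12e^{-2}+3e^{-9/2}<-29 .
$$

So $\Theta>0$ for small $\epsilon$. This remains true when the atoms are replaced by Gaussians with a small common variance. Fix such $\alpha_\pm$, and for $0<\theta\le1$ set

$$
\pi_\pm=\alpha_\pm\otimes N(\pm\sqrt\theta,\theta^2),\qquad\pi=\tfrac12(\pi_++\pi_-),\qquad u_*=\pi_+/\pi .
$$

Uniformly in $\theta$, each $\pi_\pm$ satisfies a Poincaré inequality and

$$
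\int|x|^2f^2d\pi_\pm\le C\int(f^2+|\nabla f|^2)\,d\pi_\pm. \tag{26}
$$

Moreover, $|\nabla\log(\pi_+/\pi_-)|^2\le C\theta^{-3}$ and $\int\sqrt{\pi_+\pi_-}\,dx\le e^{-1/(2\theta)}$. Hence, as $\theta\to0$,

$$
\mathcal E(\sqrt{u_*})\to0,\qquad\|u_*-2\|_{L^2(\pi_+)}+\|u_*\|_{L^2(\pi_-)}\to0 .
$$

Let $\mathcal C$ be the closed convex set of $u\ge0$ with $\int u\,d\pi=1$ and $\|u-u_*\|\le\eta$. Write $g_u=\log Pu$. The bounds (3) hold uniformly in $\theta$ and $u\in\mathcal C$, and they give

$$
|g_u-g_{u_*}|\le C\min(\eta e^{C|x|^2},1+|x|^2).
$$

Also, $\int g_{u_*}d(\pi_--\pi_+)\to\Theta$ as $\theta\to0$. We can therefore fix $\eta\le1/10$ such that, for all small $\theta$,

$$
\int g_u\,d(\pi_--\pi_+)\ge\Theta/2\qquad\text{for all }u\in\mathcal C. \tag{27}
$$

*Step 2: A fixed point.* By (26), the embedding $H^1(\pi)\subset L^2(\pi)$ is compact. For large $D$, the form

$$
\mathfrak q_u(f)=D\mathcal E(f)+\int g_uf^2d\pi
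$$

is closed and bounded below. It thus has a unique positive ground state $f_u$ with $\|f_u\|=1$.

Let $\|f\|=1$. Split $f$ into its mean and its fluctuation under each of $\pi_\pm$. The Poincaré inequalities and (26) give

$$
\int g_uf^2d\pi\ge\frac12\sum_\pm\int g_u\,d\pi_\pm\int f^2d\pi_\pm-C\sqrt{\mathcal E(f)}-C\mathcal E(f).
$$

With (27), for large $D$,

$$
\mathfrak q_u(f)\ge\int g_u\,d\pi_++\frac\Theta4\int f^2d\pi_-+\frac D2\mathcal E(f)-\frac CD .
$$

On the other hand, $\mathfrak q_u(\sqrt{u_*})\le\int g_u\,d\pi_++1/D$ once $\theta$ is small enough, depending on $D$. Hence

$$
\int f_u^2\,d\pi_-+\mathcal E(f_u)\le C/D .
$$

It follows that $f_u$ is within $CD^{-1/2}$ of $\sqrt2$ in $L^2(\pi_+)$, and within $CD^{-1/2}$ of $0$ in $L^2(\pi_-)$. For large $D$ and then small $\theta$, the map

$$
\mathcal T(u)=f_u\Big/\!\int f_u\,d\pi
$$

therefore sends $\mathcal C$ into itself. Its image is bounded in $H^1(\pi)$, hence relatively compact.

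The map is also continuous. If $u_j\to u$, then $g_{u_j}\to g_u$ locally uniformly. Every limit point of $f_{u_j}$ is then a normalized nonnegative eigenfunction of $\mathfrak q_u$, and so equals $f_u$.

Schauder's theorem gives $u\in\mathcal C$ with $Lu-g_uu=-Eu$ for some real $E$. Integrating against $\pi$ shows that $E=\bar g$, so $u$ is a stationary solution of (2). Finally, for small $\theta$,

$$
\frac12\int|u-1|\,d\pi\ge\frac12\int|u_*-1|\,d\pi-\frac\eta2\ge\frac13 .\qquad\square
$$

A Gaussian mixture with a common covariance and means in a bounded set satisfies a log-Sobolev inequality whose constant does not depend on the weights. This is Corollary 1 of [13], after a linear change of variables. It applies to the target above and, after translation, to all of its measures $\pi_z$.

So this target satisfies the first hypothesis of Theorem 2 of [6], while the conclusion of that theorem fails. It also satisfies (H) for some finite $b$. Hence the condition $\vartheta<1$ cannot be omitted from Theorem 1.

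## V. Summary and Outlook

The smoothed birth-death dynamics converges to the exact target at nearly the optimal rate $2\tau$, provided that the kernel resolves the landscape and diffusion across one kernel width is fast compared with birth and death. For deep wells of comparable weight that all carry initial mass, every bandwidth works, and the limiting rate is $2\tau\mu$. For general targets, convergence can fail.

Our results concern the overdamped mean-field equation and initial data of finite $\chi^2$ divergence. They make no claim about finite particle systems, which cannot represent the exponentially small densities that seed an empty well. We have not proved uniqueness of solutions, so the estimates are stated for every solution. The constant $C_*$ has not been optimized and grows quickly with the dimension. It remains open whether $\tau\sigma^2/D$ must be small for log-concave targets, and whether Theorem 1 extends to underdamped dynamics.
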